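\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Identification of generic polynomial Langevin dynamics in $N\ge2$ dimensions from the noisy stationary density}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A stationary density is commonly thought to say little about the dynamics behind it. For nonlinear polynomial Langevin equations in $N\ge2$ dimensions the opposite is shown to be generically true. Let the nonlinear part of the drift be any polynomial of degree $p\ge2$, and let the diffusion matrix have even degree $q\le p$. For almost all diffusion matrices and affine drift terms that make the equation elliptic and dissipative, every linear differential equation with polynomial coefficients obeyed by the stationary density follows from the Fokker-Planck equation. Now let independent, centred Gaussian noise of unknown covariance be added. If $q\ge2$, or if the leading drift term points strictly inwards, the noisy one-point density generically determines the noise covariance and, up to the unit of time, the drift and diffusion functions, among polynomial models of all degrees. In the remaining case it determines, among models with constant non-degenerate diffusion, the drift up to the unit of time and the noise covariance up to an explicit linear space. When this ambiguity is absent and the noise correlations are summable, finitely many weighted sums of $n$ data points give estimates with error $O(n^{-1/2})$. No fast sampling, separation of time scales or ordering of the data is needed.
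\end{abstract}

\keywords{Measurement noise, Stochastic processes, Identifiability}

\maketitle

\section{Introduction}
\label{sec:intro}

The standard way to reconstruct a Langevin equation from a time series is to look at increments. Their conditional moments over short times give the drift and diffusion functions \cite{friedrich11}. Experiments put two obstacles in this way. The sampling interval may not be short, and the signal $X(t)$ is usually recorded only as a sum $X^*(t)=X(t)+Y(t)$ with some measurement noise $Y(t)$.

Strong, uncorrelated Gaussian noise has been treated in \cite{boettcher06}. Lehle \cite{lehle11,lehle12} allowed for exponentially correlated noise, first in one and then in $N$ dimensions, and obtained polynomial drift and diffusion functions from weighted sums of the data. His method rests on an expansion in the time increment, and it needs the noise to relax much faster than the signal. Its parameter-free version \cite{scholz17} has the same requirement. Other approaches assume noise that is independent from sample to sample \cite{gassiat20,ruzayqat26}. All of them use the temporal dependence of the data.

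The one-point density of $X^*$ depends neither on the sampling interval nor on the correlation time of the noise. It also remains available when a measurement destroys the sample. But it seems to contain far too little. The stationary Fokker-Planck equation is one scalar equation for $N(N+3)/2$ unknown functions, and here its solution is blurred by an unknown amount. The general uniqueness results known to me therefore use additional structure or data. They concern linear drifts with a prescribed interaction graph \cite{dettling23} or non-Gaussian forcing \cite{recke}, non-parametric drifts with known diffusion and a restricted interaction graph \cite{schwank26a,schwank26b}, or densities that change in time \cite{nguyen26,yu26}. Estimating equations based on stationarity have long been in use \cite{hansen95,dettmer18}. Whether they have a unique solution is a separate question.

This question is answered here for polynomial models. For \emph{every} nonlinearity of the drift, and almost all values of the other coefficients in an elliptic, dissipative class, the stationary density satisfies no linear differential equation with polynomial coefficients except the consequences of its own Fokker-Planck equation (Theorem~\ref{thm:main}). The identity for Gauss functions used in \cite{lehle12} shows that measurement noise merely transforms these equations in an invertible way. Under the conditions of Theorem~\ref{thm:ident}, only one noise covariance transforms them back to an equation of second order. The noise covariance, the drift and the diffusion matrix are then determined by the noisy histogram, up to the unit of time. Neither the nonlinearity nor its degree has to be known.

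Several ideas are borrowed. Graham and T\'el \cite{graham84} argued that the Hamiltonian describing the weak-noise limit of a non-equilibrium system is typically not integrable. Stafford \cite{stafford85} and Bernstein and Lunts \cite{bernstein88} showed that a single differential operator can generate a maximal ideal, the latter by studying invariant subvarieties of a generic symbol. Fokker-Planck operators are not generic in their sense. The argument below uses accumulating resonances instead, in the spirit of Poincar\'e, together with Eisenstein's argument on algebraic power series. Quantum Hamiltonians have been recovered from one eigenstate by a rank condition in \cite{qi19}, and the polynomial operators that annihilate a distribution have been studied as Stein operators in \cite{azmoodeh22}.

Section~\ref{sec:process} defines the processes and states the main theorem, and section~\ref{sec:relations} reduces it to three propositions. Measurement noise is added in section~\ref{sec:noisy}. Uniqueness of the noise covariance and of the drift and diffusion functions is proved in section~\ref{sec:extract}. Finite time series are treated in section~\ref{sec:series}, and examples and exceptions in section~\ref{sec:examples}. The three propositions are proved in appendices~\ref{app:HJ}, \ref{app:weak} and \ref{app:analytic}.

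\section{Stochastic process}
\label{sec:process}

Throughout, $N\ge2$. The signal is the stationary solution of the It\^o equation
\begin{equation}
dX=b(X)\,dt+\sqrt{a(X)}\,dW,\qquad\text{with generator}\qquad
L=b\cdot\nabla+\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_j .
\label{langevin}
\end{equation}
Here $b$ and $a$ are the Kramers-Moyal coefficients $D^{(1)}$ and $D^{(2)}$. The drift is written as
\begin{equation}
b(x)=c+Ax+B(x),
\end{equation}
where $B$ is a polynomial map of degree $p\ge2$ without constant or linear terms. The entries of the symmetric matrix $a$ are polynomials of degree at most $q$, where $q$ is even and $0\le q\le p$. The homogeneous parts of degree $p$ and $q$ are denoted by $B_p$ and $a_q$, and $a[\xi]$ stands for $\xi\cdot a\xi$. The nonlinearity is called \emph{confining} if $x\cdot B_p(x)<0$ for all $x\ne0$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

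The equation is called \emph{admissible} if it is elliptic and dissipative in the sense that
\begin{subequations}\label{adm}
\begin{align}
a(x)[\xi]&\ge\gamma(1+|x|)^q|\xi|^2,\label{ell}\\
2x\cdot b(x)+\tr a(x)&\le C-\gamma|x|^2\label{diss}
\end{align}
\end{subequations}
for all $x$ and $\xi$. From now on $B$ and $q$ are fixed. A property holds \emph{generically} if, for Lebesgue-almost every $a$, it holds for Lebesgue-almost every pair $(c,A)$ that makes the equation admissible. No genericity is required of $B$.

Two standard facts will be used. The first is Harris' theorem for elliptic diffusions \cite{down95,hairer11}. Suppose that $w\ge1$ is smooth, tends to infinity with $|x|$, and satisfies $Lw\le C-\gamma w$. Then the solution does not explode and has a unique stationary distribution $\mu$, with a smooth positive density $\rho$ and $\int w\,d\mu<\infty$. Moreover the transition operators $P_t$ satisfy
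\begin{equation}
\Big|P_tf(x)-\int f\,d\mu\Big|\le Ce^{-\gamma t}\,w(x)\,\sup|f/w| .
\label{harris}
\end{equation}
For an admissible equation one can take $w=1+|x|^2$. The second fact follows from It\^o's formula and Fatou's lemma, applied to the stationary process:
\begin{equation}
\int LF\,d\mu\ge0\qquad\text{if $F\ge0$ is smooth and $\mu$-integrable and $LF$ is bounded above.}
\label{fatou}
\end{equation}

Let $\D$ be the Weyl algebra, that is, the algebra of differential operators with real polynomial coefficients. The monomial $x^\alpha\partial^\beta$ has \emph{order} $|\beta|$ and \emph{degree} $|\alpha|+|\beta|$. The order and degree of an operator are the maxima over its monomials, and both are additive under composition. The operators of degree at most $d$ form a finite-dimensional space $\D_d$. An admissible $L$ has degree
\begin{equation}
m=\max(p+1,q+2).
\end{equation}
The \emph{relations} of a probability measure $\mu$ are the elements of
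\begin{equation}
\I(\mu)=\Big\{Q\in\D:\ \int Q\Psi\,d\mu=0\ \text{ for all Schwartz functions }\Psi\Big\}.
\end{equation}
Thus $Q\in\I(\mu)$ means that the density solves the adjoint equation $Q^\dagger\rho=0$. Stationarity gives $L\D\subset\I(\mu)$, where $L\D=\{LQ:Q\in\D\}$.

\begin{theorem}\label{thm:main}
Let $N\ge2$, let $B$ be any nonlinearity of degree $p\ge2$, and let $q\le p$ be even. Generically, the stationary distribution of an admissible equation satisfies
\begin{equation}
\I(\mu)=L\D .
\label{main}
\end{equation}
\end{theorem}

In particular, $\rho$ generates a $\D$-module of dimension $2N-1>N$, so it is not holonomic. This excludes the familiar closed forms, such as algebraic functions and finite sums of polynomials times exponentials of polynomials.

\section{Relations of the stationary density}
\label{sec:relations}

The number of relations of a given degree will be bounded in a weak-noise limit, which is reached by making $c$ and $A$ large. Analyticity then carries the bound to almost all admissible $(c,A)$.

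The limit is described by a point $y_0$, a matrix $A_0$ and the matrix $a_q$. Put
\begin{equation}
c_0=-A_0y_0-B_p(y_0),\qquad b_0(y)=c_0+A_0y+B_p(y),\qquad
H(y,\eta)=b_0(y)\cdot\eta+\tfrac12a_q(y)[\eta].
\label{ham}
\end{equation}
Then $b_0(y_0)=0$. Suppose that the Jacobian $J=Db_0(y_0)$ is stable, meaning that its eigenvalues have negative real parts. There is exactly one formal power series $K(\eta)$ with
\begin{equation}
H(\nabla K(\eta),\eta)=0,\qquad K(\eta)=y_0\cdot\eta+O(|\eta|^2).
\label{HJ}
\end{equation}
Indeed, let $K^{(j)}$ be the homogeneous part of degree $j\ge2$. The part of degree $j$ of Eq.~(\ref{HJ}) expresses $\eta\cdot J\nabla K^{(j)}$ through the lower parts of $K$. The operator $\eta\cdot J\nabla$ is invertible on homogeneous polynomials of degree $j\ge1$, since its eigenvalues there are sums of $j$ eigenvalues of $J$. This also shows that the coefficients of $K$ are rational functions of $y_0$ and the coefficients of $H$, regular wherever $J$ is stable.

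\begin{proposition}\label{prop:HJ}
For almost every $(y_0,A_0,a_q)$ such that $J$ is stable and $a_q(y)$ is positive definite for $y\neq0$, a real polynomial $Q(y,\eta)$ satisfies $Q(\nabla K(\eta),\eta)=0$ only if it is divisible by $H$.
\end{proposition}

\begin{proposition}\label{prop:weak}
There is a non-empty open set $\mathcal O$ of pairs $(y_0,A_0)$ with stable $J$, depending only on $B$, that has the following property. Let $a$ be the diffusion matrix of some admissible equation, let $(y_0,A_0)\in\mathcal O$, and let the conclusion of Proposition~\ref{prop:HJ} hold for $(y_0,A_0,a_q)$. Then for every $d\ge m$ and all sufficiently small $\delta>0$, the equation with $c=\delta^{-p}c_0$ and $A=\delta^{1-p}A_0$ is admissible and
\begin{equation}
\dim\big(\I(\mu)\cap\D_d\big)\le\dim\D_{d-m}.
\label{dimbound}
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:analytic}
For fixed $a$, the admissible pairs $(c,A)$ form an open convex set. On this set $\int f\,d\mu$ is a real-analytic function of $(c,A)$ for every bounded measurable $f$.
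\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:HJ} and Fubini's theorem, almost every $a$ that occurs in an admissible equation meets the hypotheses of Proposition~\ref{prop:weak} for some $(y_0,A_0)\in\mathcal O$. Fix such an $a$ and $d\ge m$, and put $r=\dim\D_d-\dim\D_{d-m}$.

At some admissible $(c,A)$, Eq.~(\ref{dimbound}) holds. There the pairing $(Q,\Psi)\mapsto\int Q\Psi\,d\mu$ has rank at least $r$ on $\D_d$. So there are $Q_1,\dots,Q_r\in\D_d$ and Schwartz functions $\Psi_1,\dots,\Psi_r$ with $\det\big(\int Q_i\Psi_j\,d\mu\big)\ne0$. By Proposition~\ref{prop:analytic} this determinant is analytic on the connected set of admissible $(c,A)$. It therefore vanishes only on a null set, and Eq.~(\ref{dimbound}) holds outside that set.

On the other hand, $\I(\mu)\cap\D_d$ contains $L\D_{d-m}$, which has dimension $\dim\D_{d-m}$. The two spaces thus coincide. Discarding the countably many null sets belonging to $d=m,m+1,\dots$ gives Eq.~(\ref{main}).
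\end{proof}

\section{Noisy stochastic process}
\label{sec:noisy}

The measurement noise $Y(t)$ is any centred, stationary Gaussian process independent of $X$. Its auto-covariance is denoted by $\Gamma(\tau)=\E[Y(\tau)Y(0)^\top]$, and $V=\Gamma(0)$ may be singular or zero. If $G_V$ is the centred Gaussian distribution with covariance $V$, then $X^*=X+Y$ has the one-point distribution $\mu^*=\mu*G_V$.

For a real symmetric matrix $U$, not necessarily positive, the substitution
\begin{equation}
\sigma_U:\qquad x\mapsto x-U\nabla,\qquad\nabla\mapsto\nabla
\end{equation}
preserves the commutation relations. It defines an automorphism of $\D$ that preserves every $\D_d$, and $\sigma_U\sigma_{U'}=\sigma_{U+U'}$.

\begin{lemma}\label{lem:noise}
For every probability measure $\mu$ and every $V\ge0$ one has $\I(\mu*G_V)=\sigma_V\I(\mu)$.
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $G_V*(x\Psi)=(x+V\nabla)(G_V*\Psi)$, which is the identity behind \cite{lehle12}. Convolution commutes with $\nabla$, so $G_V*(\sigma_V(Q)\Psi)=Q(G_V*\Psi)$ for all $Q\in\D$. Hence
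\begin{equation}
\int\sigma_V(Q)\Psi\;d(\mu*G_V)=\int Q(G_V*\Psi)\,d\mu .
\end{equation}
The functions $G_V*\Psi$ include all Schwartz functions with compactly supported Fourier transform. These are dense in the Schwartz space, and the claim follows.
\end{proof}

The automorphism $\sigma_U$ preserves the degree of an operator, but not its order. For a polynomial $f$ put $\tilde f=\exp(-\frac12\nabla\cdot U\nabla)f$. Then $f(x-U\nabla)1=\tilde f$, and conjugation with $e^{\xi\cdot x}$ replaces $\nabla$ by $\nabla+\xi$. This gives
\begin{equation}
e^{-\xi\cdot x}\,\sigma_U(L)\,e^{\xi\cdot x}=\tilde b(x-U\xi)\cdot\xi+\tfrac12\tilde a(x-U\xi)[\xi].
\label{symbol}
\end{equation}
The order of $\sigma_U(L)$ is the degree of the right-hand side in $\xi$.

\begin{lemma}\label{lem:order}
Let $q\ge2$ and let $a$ lie outside a certain null set, or let $q=0$ and let $B$ be confining. Then $\sigma_U(L)$ has order at least three for all $(c,A)$ and all symmetric $U\ne0$.
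\end{lemma}

\begin{proof}
Suppose that the order is at most two for some $U\ne0$.

Let $q\ge2$. The part of degree $q+2$ in $\xi$ of Eq.~(\ref{symbol}), taken at $x=0$, gives
\begin{equation}
a_q(U\xi)[\xi]=P(U,\xi)\qquad\text{for all }\xi,
\label{bad}
\end{equation}
where the polynomial $P$ depends only on $B$. For fixed $U$ of rank $r\ge1$ this is a linear system for $a_q$. To bound its rank, choose linear coordinates in which the components of $U\xi$ span the forms $\xi_1,\dots,\xi_r$. By varying $a_q$, the left side can be made equal to any of the $N(N+1)/2$ monomials $\xi_1^q\xi_i\xi_j$. If $r=N$, it can also be made equal to $\xi_2^{q+2}$. In both cases the rank of the system exceeds the dimension of the manifold of symmetric matrices of rank $r$. The semi-algebraic set of pairs $(U,a_q)$ with $U\neq0$ that solve Eq.~(\ref{bad}) therefore has smaller dimension than the space of all $a_q$. Its projection to that space is a null set, which is the one to be excluded.

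Let $q=0$ and let $B$ be confining. The part of degree $p+1$ in $\xi$ gives $B_p(U\xi)\cdot\xi=0$ for all $\xi$. Adding elements of $\ker U$ to $\xi$ shows that $B_p$ maps the range of $U$ into itself. On this range $U$ is invertible, and the flow $\dot x=B_p(x)$ conserves the non-zero quadratic form $x\cdot U^{-1}x$. This is impossible, since all trajectories tend to the origin.
\end{proof}

\section{Extracting noise covariance, drift and diffusion functions}
\label{sec:extract}

A \emph{competing model} consists of a stationary solution of a Langevin equation with polynomial coefficients $b'$ and $a'\ge0$ and generator $L'\ne0$, together with independent, centred, stationary Gaussian noise of covariance $V'$. The one-point distribution of its signal is denoted by $\mu'$. The degrees of $b'$ and $a'$ are arbitrary, the nonlinear part of $b'$ need not be $B$, and Eq.~(\ref{adm}) is not required. For constant diffusion the following linear space plays a role:
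\begin{equation}
\U_B=\{U=U^\top:\ DB(x)\,U\text{ is antisymmetric for all }x\}.
\end{equation}

\begin{theorem}\label{thm:ident}
In the setting of Theorem~\ref{thm:main} the following holds generically. Let $V\ge0$ be arbitrary, and let a competing model satisfy $\mu'*G_{V'}=\mu*G_V$.
\begin{enumerate}
\item[(i)] If $q\ge2$ or $B$ is confining, then there is $\kappa>0$ such that
\begin{equation}
V'=V,\qquad b'=\kappa b,\qquad a'=\kappa a .
\label{unique}
\end{equation}
\item[(ii)] If $q=0$ and $a'$ is constant and positive definite, then $U=V-V'$ lies in $\U_B$, and there is $\kappa>0$ such that
\begin{equation}
b'=\kappa b,\qquad a'=\kappa\,(a-AU-UA^\top).
\label{gauge}
\end{equation}
In particular Eq.~(\ref{unique}) holds if $\U_B=\{0\}$.
\end{enumerate}
\end{theorem}

The factor $\kappa$ is a change of the unit of time, which no one-point distribution can detect.

\begin{proof}
Since $L'\in\I(\mu')$, Lemma~\ref{lem:noise} and Theorem~\ref{thm:main} give $\sigma_{V'}(L')\in\I(\mu^*)=\sigma_V(L)\D$. With $U=V-V'$ this reads
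\begin{equation}
L'=\sigma_U(L)\,Q\qquad\text{for some non-zero }Q\in\D .
\label{factor}
\end{equation}
Orders add, so $\sigma_U(L)$ has order at most two.

(i) Lemma~\ref{lem:order} gives $U=0$. Then $Q$ has order zero, so it is multiplication by a polynomial $g$. Comparing second-order terms gives $a'=ga$, whence $g\ge0$. Applying Eq.~(\ref{factor}) to the constant function gives $Lg=0$. The bounded function $F=g/(1+g)$ therefore satisfies $LF=-a[\nabla g]/(1+g)^3\le0$. By Eq.~(\ref{fatou}), $\nabla g$ vanishes $\mu$-almost everywhere. So $g$ is a constant $\kappa>0$.

(ii) The operator $\sigma_U(L)$ is non-zero and annihilates constants, so its order is at least one. As $N\ge2$, the definite form $a'[\xi]$ is not a product of two real linear forms. Hence $\sigma_U(L)$ has order two and $Q$ is a polynomial. This polynomial divides the entries of the constant matrix $a'$, so it is a constant $\kappa\ne0$.

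The part of Eq.~(\ref{symbol}) that is quadratic in $\xi$ now shows that $\xi\cdot D\tilde b(x)U\xi$ does not depend on $x$. Applying $\exp(\frac12\nabla\cdot U\nabla)$ shows the same for $b$. Since $DB(0)=0$, this means that $U\in\U_B$.

For $U\in\U_B$ the trilinear form $\xi\cdot D^2B(x)(U\zeta,U\eta)$ is symmetric in $(\zeta,\eta)$ and antisymmetric in $(\eta,\xi)$. Such a form vanishes. Thus $b$ is affine along the range of $U$, so $\tilde b=b$ and Eq.~(\ref{symbol}) reduces to
\begin{equation}
\sigma_U(L)=b\cdot\nabla+\tfrac12\sum_{i,j}(a-AU-UA^\top)_{ij}\partial_i\partial_j .
\label{shifted}
\end{equation}
This proves Eq.~(\ref{gauge}) except for the sign of $\kappa$. If $\kappa<0$, Eq.~(\ref{diss}) gives $L'|x|^{-2}<0$ for large $|x|$. The competing elliptic diffusion would then be transient and could not be stationary.
\end{proof}

\section{Finite time series}
\label{sec:series}

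Theorem~\ref{thm:ident} leads to an estimator that needs neither binning nor deconvolution. As in \cite{lehle12}, Gauss functions serve as weight functions. Let $E_1,\dots,E_M$ be the monomials $x^\alpha\partial^\beta$ in $\D_m$. Choose centres $z_1,\dots,z_M$, put $\Psi_j(x)=\exp(-|x-z_j|^2/2)$, and define
\begin{equation}
F_{jk}=\int E_k\Psi_j\,d\mu^*,\qquad \hat F_{jk}=\frac1n\sum_{i=1}^n(E_k\Psi_j)(X_i^*).
\end{equation}
The matrix $\hat F$ does not depend on the order of the data $X_1^*,\dots,X_n^*$.

The unit of time is fixed by requiring $\tr a(0)=1$, and $\pi$ denotes the true triple $(b,a,V)$ after this normalization. Let $\Pi$ be any compact set of triples $\pi'=(b',a',V')$ that contains $\pi$, with $\deg b'\le p$, $\deg a'\le q$, $a'(x)$ positive definite, $\tr a'(0)=1$ and $V'\ge0$. Let $v(\pi')\in\R^M$ be the coefficient vector of $\sigma_{V'}(L')$. By Eq.~(\ref{symbol}) it is an explicit polynomial in $\pi'$. The estimate $\hat\pi$ is a measurable minimizer of $|\hat Fv(\pi')|$ over $\Pi$.

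\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, let $q\ge2$, or let $q=0$ and $\U_B=\{0\}$. Let the data be independent draws from $\mu^*$, or let $X_i^*=X^*(i\Delta t)$ with any fixed $\Delta t>0$ and $\sum_k\|\Gamma(k\Delta t)\|<\infty$. Then generically, for every $V\ge0$ and almost every choice of centres,
\begin{equation}
\E|\hat\pi-\pi|^2=O(1/n).
\end{equation}
\end{theorem}

\begin{proof}
If $Q\in\D_m$ satisfies $\int Q\Psi\,d\mu^*=0$ for all translates $\Psi$ of the Gauss function, then the tempered distribution $Q^\dagger\mu^*$ has zero convolution with that function, and so it vanishes. By Theorem~\ref{thm:main} and Lemma~\ref{lem:noise}, $Q$ is then a real multiple of $\sigma_V(L)$. Hence $F$ has rank $M-1$ for some centres. Its entries are analytic in the centres, so $\ker F=\R\,v(\pi)$ for almost all centres.

If $Fv(\pi')=0$ with $\pi'\in\Pi$, then $L'$ is a non-zero real multiple of $\sigma_{V-V'}(L)$. Lemma~\ref{lem:order} for $q\ge2$, or the computation in part (ii) above for $q=0$, gives $V'=V$. The normalization then gives $\pi'=\pi$.

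The differential of $\pi'\mapsto Fv(\pi')$ at $\pi$ is injective. To see this, let a direction in its kernel consist of a change $\dot L$ of the generator and a change $U$ of the covariance. Then $\dot L+\frac{d}{dt}\sigma_{tU}(L)|_{t=0}$ is a multiple of $L$. By Eq.~(\ref{symbol}) the second summand has the symbol
\begin{equation}
-\big(U\xi\cdot\nabla_x+\tfrac12\nabla_x\cdot U\nabla_x\big)\big(b(x)\cdot\xi+\tfrac12a(x)[\xi]\big).
\end{equation}
For $q\ge2$ its cubic part in $\xi$ must vanish, so $(U\xi\cdot\nabla_x)\,a_q(x)[\xi]=0$. Putting $x=U\xi$ and using Euler's identity gives $a_q(U\xi)[\xi]=0$, and $U=0$ follows from Eq.~(\ref{ell}). For $q=0$ the quadratic part must be independent of $x$, so $U\in\U_B=\{0\}$. In both cases $\dot L$ is a multiple of $L$, and it vanishes by the normalization.

Compactness now gives $|Fv(\pi')|\ge\gamma|\pi'-\pi|$ on $\Pi$. Since $|\hat Fv(\hat\pi)|\le|\hat Fv(\pi)|=|(\hat F-F)v(\pi)|$, it follows that
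\begin{equation}
|\hat\pi-\pi|\le C\|\hat F-F\| .
\end{equation}
It remains to show that the entries of $\hat F$ have variance $O(1/n)$. For independent data this is clear. For a time series, the joint characteristic function of $X^*(0)$ and $X^*(\tau)$ is the product of those for $X$ and $Y$. By Eq.~(\ref{harris}) it differs from the product of its marginals by at most $Ce^{-\gamma\tau}+|\omega||\omega'|\,\|\Gamma(\tau)\|$ at frequencies $(\omega,\omega')$. Fourier inversion of the Schwartz functions $E_k\Psi_j$ then shows that the summands of $\hat F_{jk}$ have summable covariances.
\end{proof}

Only the unit of time and the noise correlations at non-zero lags need temporal information. For a confining nonlinearity one lag fixes the unit, whatever the correlation time of the noise.

\begin{proposition}\label{prop:unit}
Let $B$ be confining, let the conclusion of Theorem~\ref{thm:ident}(i) hold, and let $\tau>0$ be a lag at which $X(0)$ and $X(\tau)$ are not independent. A competing model with the same distribution of $(X^*(0),X^*(\tau))$ has $\kappa=1$ and $\Gamma'(\tau)=\Gamma(\tau)$.
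\end{proposition}

\begin{proof}
Here $p\ge3$ is odd and $q\le p-1$. So $w=e^{\nu|x|^2}$ can be used in Harris' theorem for small $\nu>0$, and all exponential moments of $\mu$ are finite. Moreover $L|x|^2\le C-\gamma|x|^4$. By Jensen's inequality the conditional mean $h_t(x)=\E[X(t)\,|\,X(0)=x]$ is therefore bounded in $x$ for each $t>0$.

The competing signal is distributed as $X(\kappa t)$, and $V'=V$. Equating the two-point moment generating functions and differentiating in the second argument at zero gives
\begin{equation}
\int(h_\tau-h_{\kappa\tau})\,e^{\xi\cdot x}\,d\mu=\big(\Gamma'(\tau)-\Gamma(\tau)\big)\xi\int e^{\xi\cdot x}\,d\mu .
\end{equation}
Thus $(\Gamma'(\tau)-\Gamma(\tau))\xi$ is bounded in $\xi$, and $\Gamma'(\tau)=\Gamma(\tau)$. The noise now cancels, leaving $P_\tau=P_{\kappa\tau}$ on $L^2(\mu)$. If $\kappa\ne1$, the semigroup property gives $P_\tau=P_{\tau+k|\kappa-1|\tau}$ for all integers $k\ge0$. By Eq.~(\ref{harris}), $X(0)$ and $X(\tau)$ would be independent.
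\end{proof}

\section{Examples and exceptions}
\label{sec:examples}

If $B$ is confining, every $a$ satisfying Eq.~(\ref{ell}) is admissible together with every $(c,A)$. Equation~(\ref{shifted}) and Lemma~\ref{lem:order} show that $\U_B=\{0\}$. All of the above therefore applies, for example, to linearly coupled bistable units, $B_i(x)=-x_i^3$.

If $B$ is quadratic and conserves energy, $x\cdot B(x)=0$, then $q$ may be $0$ or $2$. Equation~(\ref{diss}) holds once the symmetric part of $A$ is sufficiently negative. The two-dimensional test case of \cite{lehle12} has such a nonlinearity,
\begin{equation}
B(x)=(-x_1x_2,\;x_1^2).
\end{equation}
The $(1,1)$ entry of $DB(x)U$ is $-x_2U_{11}-x_1U_{12}$. If it vanishes, the off-diagonal entries add up to $-x_1U_{22}$. So $\U_B=\{0\}$. The complete quadratic ansatz used in \cite{lehle12} has 30 coefficients. For generic admissible equations with this $B$ and $q=2$, all 30 are determined up to a common factor, together with the three entries of $V$, by a $70\times70$ matrix $F$. The particular diffusion matrix chosen there lies on the boundary of the set defined by Eq.~(\ref{ell}), and nothing is claimed for it.

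The ambiguity in Theorem~\ref{thm:ident}(ii) does occur. For the Lorenz nonlinearity $B(x)=(0,-x_1x_3,x_1x_2)$, the space $\U_B$ contains $U=\operatorname{diag}(0,u,u)$. Let $V$ be positive definite and $u>0$ small. Then Eq.~(\ref{shifted}) is an admissible generator, and by Lemma~\ref{lem:noise} its stationary distribution is $\mu*G_U$. With noise covariance $V-U$ it produces the same noisy density. Part of the measurement noise can thus be exchanged for dynamical noise, although the drift remains generically determined.

Finally, genericity, nonlinearity and $N\ge2$ cannot simply be dropped. Let $\Phi$ be a polynomial for which $-\nabla\Phi$ is confining. For $a=2\,\mathrm{Id}$, all drifts $-\nabla\Phi+S\nabla\Phi$ with antisymmetric $S$ have a stationary density proportional to $e^{-\Phi}$. Linear equations with constant diffusion have Gaussian densities, which reveal only a mean and a covariance. In one dimension, $e^{-\Phi}$ is stationary for $a=2g$ and $b=\partial_xg-g\,\partial_x\Phi$ with any positive polynomial $g$. The explicitly solvable cases are thus a misleading guide to the generic one.

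\section{Conclusions}
\label{sec:conclusions}

For a generic admissible Langevin equation with nonlinear polynomial drift in two or more dimensions, the Fokker-Planck equation generates all linear differential equations with polynomial coefficients that the stationary density obeys. Gaussian measurement noise does not destroy this information. Under the conditions of Theorems~\ref{thm:ident} and \ref{thm:rate}, the noise covariance and, up to the unit of time, the drift and diffusion functions are obtained from unordered data at the parametric rate. Neither an expansion in the time increment nor a separation of time scales enters.

The polynomial form of the coefficients is essential. The exceptional null set has not been described, and it may contain entire families with symmetries or prescribed zeros in $A$ or $a$. For a given system, the rank of $F$ is the quantity to check. The constant in Theorem~\ref{thm:rate} depends on the model, and it must be expected to be large close to equilibrium and for very strong noise. Its size, and hence the amount of data needed in practice, has not been investigated here.

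\appendix

\section{The Hamilton-Jacobi equation}
\label{app:HJ}

\subsection{Power series with infinitely many poles}

The following is a version of Eisenstein's classical argument.

\begin{lemma}\label{lem:poles}
Let $\Bbbk$ be a field of characteristic zero, and let $f_1,\dots,f_n\in\Bbbk[[s]]$ be algebraically independent over $\Bbbk$. Let $g=\sum_kg_ks^k$ have coefficients in the field $\Bbbk(\nu)$ of rational functions. If infinitely many points of $\Bbbk$ occur as poles of the $g_k$, then $f_1,\dots,f_n,g$ are algebraically independent over $\Bbbk(\nu)$.
\end{lemma}

\begin{proof}
Otherwise $P(f,g)=0$ for a non-zero polynomial $P$ with coefficients in $\Bbbk[\nu]$. Choose $P$ of minimal degree in $g$. This degree is positive, as is seen by comparing powers of $\nu$. By minimality, $\partial_gP(f,g)=e\,s^l+O(s^{l+1})$ with some $l\ge0$ and $0\ne e\in\Bbbk(\nu)$. For $k>l$ put $g_{<k}=\sum_{i<k}g_is^i$. Taylor's formula gives
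\begin{equation}
0=P(f,g)=P(f,g_{<k})+e\,g_k\,s^{k+l}+O(s^{k+l+1}).
\end{equation}
So $eg_k$ is a polynomial over $\Bbbk$ in $\nu,g_0,\dots,g_{k-1}$. By induction all $g_k$ lie in $\Bbbk[\nu,g_0,\dots,g_l,1/e]$, and their poles lie in a finite set.
\end{proof}

\subsection{Two model Hamiltonians}

With $\lambda_1=1$ and $\lambda_2,\dots,\lambda_N>0$ consider
\begin{subequations}
\begin{align}
H_{\rm I}(u,\eta)&=-\sum_{j=1}^N\lambda_ju_j\eta_j+u_1\sum_{j=1}^Nu_j\eta_j+\sum_{j=1}^N\eta_j^2,\\
H_{\rm II}(u,\eta)&=-\sum_{j=1}^N\lambda_ju_j\eta_j+u_1^2\sum_{j=2}^N\eta_j+\eta_1^2 .
\end{align}
\end{subequations}
As in Eq.~(\ref{HJ}), each has a unique formal solution $K=O(|\eta|^2)$.

\begin{lemma}\label{lem:models}
In each model there are positive $\lambda_2,\dots,\lambda_N$ for which the field generated by $\eta$ and $u=\nabla K(\eta)$ has transcendence degree at least $2N-1$ over $\R$.
\end{lemma}

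\begin{proof}
\emph{Model I.} The quadratic part of $K$ is $\sum\eta_j^2/(2\lambda_j)$. So $u=\nabla K(\eta)$ has a formal inverse $\eta=\nabla S(u)$, where $S$ is the Legendre transform of $K$. By uniqueness, $K$ and $S$ are even in each variable with index $j\ge2$. Put $s=u_1$ and $u'=(u_2,\dots,u_N)$. Then
\begin{equation}
S=S_0(s)+\sum_{j\ge2}\frac{u_j^2}{2v_j(s)}+O(|u'|^4),\qquad v_j(0)=1/\lambda_j .
\end{equation}
Inserting this into $H_{\rm I}(u,\nabla S)=0$ gives $S_0'=s-s^2$ and $(s-s^2)v_j'+2(\lambda_j-s)v_j=2$. Therefore
\begin{equation}
v_j(s)=\sum_{k\ge0}\frac{2\,(k+1)!}{2\lambda_j(2\lambda_j+1)\cdots(2\lambda_j+k)}\,s^k .
\end{equation}
Regard the $\lambda_j$ as indeterminates. The coefficients of $v_j$ have poles at all points $\lambda_j=-k/2$. Apply Lemma~\ref{lem:poles} successively with $\Bbbk=\R(\lambda_2,\dots,\lambda_{j-1})$ and $\nu=\lambda_j$. It shows that $s,v_2,\dots,v_N$ are algebraically independent over $\R(\lambda_2,\dots,\lambda_N)$.

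In each degree, the linear independence of the monomials in these series is expressed by a non-zero minor, which is a rational function of the $\lambda_j$. Choose positive $\lambda_j$ outside the countably many zero sets. Then $s,v_2,\dots,v_N$ are algebraically independent over $\R$.

For $j\ge2$ one has $\eta_j/u_j=1/v_j(s)+O(|u'|^2)$. Suppose that a non-zero polynomial in $s$, $u'$ and these $N-1$ quotients vanishes. Its homogeneous part of lowest degree in $u'$ then yields a relation between $s$ and the $1/v_j$, which is impossible. So these $2N-1$ elements are algebraically independent.

\emph{Model II.} Here $K=\frac12\eta_1^2R(\eta_2,\dots,\eta_N)$, where $R$ is the unique power series with
\begin{equation}
\sum_{j\ge2}\lambda_j\eta_j\partial_jR+2R=2+2R^2\sum_{j\ge2}\eta_j .
\end{equation}
The field contains $R=u_1/\eta_1$ and $\partial_jR=2u_j/\eta_1^2$. Let $r(s)$ and $w_j(s)$, $j\ge3$, be the restrictions of $R$ and $\partial_jR$ to $\eta_2=s$, $\eta_3=\dots=\eta_N=0$. They satisfy
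\begin{equation}
\lambda_2sr'+2r=2+2sr^2,\qquad\lambda_2sw_j'+(\lambda_j+2)w_j=2r^2+4srw_j .
\end{equation}
For their coefficients this means $r^{(0)}=1$ and
\begin{subequations}
\begin{align}
(k\lambda_2+2)\,r^{(k)}&=2\sum_{i+l=k-1}r^{(i)}r^{(l)}\qquad(k\ge1),\label{rec1}\\
(k\lambda_2+\lambda_j+2)\,w_j^{(k)}&=2\sum_{i+l=k}r^{(i)}r^{(l)}+4\sum_{i+l=k-1}r^{(i)}w_j^{(l)}\qquad(k\ge0).\label{rec2}
\end{align}
\end{subequations}
These coefficients are rational functions of the $\lambda_j$. Let $k\ge1$. At $\lambda_2=-2/k$ all $r^{(i)}$ with $i<k$ are finite and positive. By Eq.~(\ref{rec1}), $r^{(k)}$ has a pole there.

Next take $-2/k<\lambda_2<0$ and $\lambda_j=-2-k\lambda_2$. Then $r^{(i)}>0$ for $i\le k$, and $l\lambda_2+\lambda_j+2=(l-k)\lambda_2>0$ for $l<k$. So the right side of Eq.~(\ref{rec2}) is finite and positive. As a function of $\lambda_j$ over $\R(\lambda_2)$, the coefficient $w_j^{(k)}$ therefore has a pole at $-2-k\lambda_2$.

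As in model I, Lemma~\ref{lem:poles} now shows that $s,r,w_3,\dots,w_N$ are algebraically independent over $\R$ for suitable positive $\lambda_j$. Taking the part of lowest degree in $(\eta_1,\eta_3,\dots,\eta_N)$ of a supposed relation then shows that the $2N-1$ elements $\eta_1,\dots,\eta_N,R,\partial_3R,\dots,\partial_NR$ are algebraically independent.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:HJ}}

Let $h_H(d)$ be the rank of the linear map $Q\mapsto Q(\nabla K(\eta),\eta)$ on polynomials of degree at most $d$. The matrix entries of this map are rational functions of the parameters, regular where $J$ is stable. Hence $h_H(d)$ is lower semicontinuous. Within the family (\ref{ham}), with no positivity imposed on $a_q$, it takes its maximal value $h(d)$ outside an algebraic hypersurface. Moreover $h_H(d)$ is unchanged if $H$ is divided by a constant $\theta>0$, or if one substitutes $y=y_0+Tu$ and replaces $\eta$ by $T^{-\top}\eta$, with $T$ invertible.

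It will be shown that one of the two models is a limit of transformed members of the family. Choose $y_0\ne0$ such that $\beta(u)=\frac12D^2B_p(y_0)(u,u)$ does not vanish identically. Choose a linear form $\ell$ with $\ell(y_0)=1$, and take $a_q(y)=\ell(y)^q\hat a$ with a constant matrix $\hat a$. The transformed drift and diffusion are
\begin{equation}
\theta^{-1}T^{-1}\big[JTu+\beta(Tu)+O(|Tu|^3)\big]\qquad\text{and}\qquad
(1+\ell(Tu))^q\,\theta^{-1}T^{-1}\hat aT^{-\top}.
\end{equation}
Since $A_0$ and $\hat a$ are free, the linear part of the drift and the constant part of the diffusion can be made equal to those of either model, for any $T$ and $\theta$. The rest of the diffusion disappears as $T\to0$. For the nonlinear part of the drift there are two cases, with $t\downarrow0$ in both.
\begin{itemize}
\item Let $\beta(u)$ be parallel to $u$ for all $u$. Then $u_i\beta_j=u_j\beta_i$, so $\beta(u)=\ell_1(u)u$ with a linear form $\ell_1\ne0$. Choose an invertible $T_1$ with $\ell_1(T_1u)=u_1$, and put $T=tT_1$ and $\theta=t$. The nonlinear part is $u_1u+O(t)$, and the limit is $H_{\rm I}$.
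\item Otherwise $e$ and $\beta(e)$ are linearly independent for some vector $e$. Choose a basis $e,f_2,\dots,f_N$ with $\sum f_j=\beta(e)$. Put $Tu=tu_1e+t^{3/2}\sum_{j\ge2}u_jf_j$ and $\theta=t^{1/2}$. Then $\beta(Tu)+O(|Tu|^3)=t^2u_1^2\sum f_j+O(t^{5/2})$, while $\|\theta^{-1}T^{-1}\|=O(t^{-2})$. The nonlinear part is $u_1^2(0,1,\dots,1)+O(t^{1/2})$, and the limit is $H_{\rm II}$.
\end{itemize}
Lemma~\ref{lem:models} and semicontinuity give $h(d)\ge\binom{d+2N-1}{2N-1}$ for every $d$.

For almost all parameters, $c_0\ne0$ and $h_H(d)=h(d)$ for all $d$. Fix such parameters, with $a_q(y)$ positive definite for $y\ne0$. The polynomials with $Q(\nabla K,\eta)=0$ form a prime ideal $\mathfrak p$ that contains $H$. The Hilbert function of $\R[y,\eta]/\mathfrak p$ is $h_H$, so this ring has dimension at least $2N-1$.

Finally, $H$ is irreducible over $\R$. It cannot have two factors of degree one in $\eta$, since a definite form in $N\ge2$ variables is not a product of real linear forms. A non-constant factor independent of $\eta$ would divide both $a_q$ and $b_0$. As a divisor of $a_q$ it would be homogeneous, which forces $c_0=b_0(0)=0$. So $\R[y,\eta]/(H)$ is an integral domain of dimension $2N-1$. Its proper quotients have smaller dimension, and therefore $\mathfrak p=(H)$. \qed

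\section{The weak-noise limit}
\label{app:weak}

\subsection{Rescaling}

Take $c=\delta^{-p}c_0$ and $A=\delta^{1-p}A_0$, and put $y=\delta x$. In these coordinates $\delta^{p-1}L$ becomes
\begin{equation}
L_\delta=b_\delta\cdot\nabla+\tfrac12\eps\sum_{i,j}(a_\delta)_{ij}\partial_i\partial_j,\qquad\eps=\delta^{p+1-q},
\end{equation}
where
\begin{equation}
b_\delta(y)=c_0+A_0y+\delta^pB(y/\delta),\qquad a_\delta(y)=\delta^qa(y/\delta).
\end{equation}
These are polynomials in $y$ and $\delta$ that reduce to $b_0$ and $a_q$ at $\delta=0$. Since $q\le p$, one has $\eps\le\delta$ for $\delta\le1$. The rescaled stationary distribution is denoted by $\mu_\delta$. A dilation preserves $\D_d$, so it suffices to prove Eq.~(\ref{dimbound}) for $\mu_\delta$. The symbol $O(\delta^\infty)$ means $O(\delta^k)$ for every $k$.

Because $a$ belongs to some admissible equation, $2x\cdot B(x)+\tr a(x)\le C(1+|x|^2)$. In the new coordinates this gives
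\begin{equation}
2y\cdot\delta^pB(y/\delta)+\eps\tr a_\delta(y)\le C\delta(1+|y|^2),
\label{scaledbound}
\end{equation}
and in particular $y\cdot B_p(y)\le0$. If $B$ occurs in no admissible equation, there is nothing to prove.

\subsection{Concentration}

Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ for $|y|\le1$ and $\chi=0$ for $|y|\ge2$. Put $u=y-y_0$, $v(y)=|y-\chi(y)y_0|^2$ and $\Lambda=1+\sup_{|y|\le1}\|DB_p(y)\|$. Let $\mathcal O$ be a neighbourhood of $(y_0,A_0)=(0,-\Lambda\,\mathrm{Id})$, so small that $|y_0|<1/2$ and the following hold:
\begin{itemize}
\item For $|y|\le1$, the symmetric part of $Db_0(y)$ is at most $-\frac12\mathrm{Id}$. Hence $J$ is stable and $b_0\cdot\nabla v\le-v$ there.
\item For $1\le|y|\le2$, one has $b_0\cdot\nabla v\le-v$.
\item For $|y|\ge2$, one has $2y\cdot(c_0+A_0y)\le-\frac32|y|^2$.
\end{itemize}
At the centre of $\mathcal O$ the three conditions hold with a margin, so such a neighbourhood exists. Together with Eq.~(\ref{scaledbound}) they show that for small $\delta$ the equation is admissible and
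\begin{equation}
L_\delta v\le C\delta-v\qquad\text{on }\R^N .
\end{equation}

Put $h=\delta^{1/3}$, so that $L_\delta v\le-h/2$ on $\{v\ge h\}$ for small $\delta$. Let $k\ge1$ with $(k+1)h\le1$. Choose a smooth convex $f$ that vanishes on $[0,kh]$, has slope one on $[(k+1)h,\infty)$, and satisfies $f''\le2/h$. One has $L_\delta f(v)=f'(v)L_\delta v+\frac12\eps f''(v)\,a_\delta[\nabla v]$, and Eq.~(\ref{fatou}) gives
\begin{equation}
\frac h2\,\mu_\delta\{v\ge(k+1)h\}\le\frac{C\delta}{h}\,\mu_\delta\{v\ge kh\}.
\end{equation}
Thus $\mu_\delta\{v\ge(k+1)h\}\le(C\delta^{1/3})^k$. For fixed $k$ and small $\delta$ one has $(k+1)h\le\delta^{1/4}$. It follows that
\begin{equation}
\mu_\delta\{|u|\ge\delta^{1/8}\}=O(\delta^\infty).
\label{conc}
\end{equation}

High moments of $\mu_\delta$ need not exist, so truncated averages $\langle f\rangle_\delta=\int\chi f\,d\mu_\delta/\int\chi\,d\mu_\delta$ are used. Suppose that $Q_\delta\in\I(\mu_\delta)$ has bounded degree and bounded coefficients, and that $f$ is a fixed polynomial. Then $Q_\delta(\chi f)-\chi Q_\delta f$ is uniformly bounded and vanishes for $|y|\le1$. By Eq.~(\ref{conc}),
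\begin{equation}
\langle Q_\delta f\rangle_\delta=O(\delta^\infty).
\label{almost}
\end{equation}
In particular this applies to $L_\delta$.

\subsection{Convergence of the cumulants}

Define formal power series in $\eta$ by
\begin{equation}
Z_\delta(\eta)=\langle e^{\eta\cdot y/\eps}\rangle_\delta,\qquad K_\delta=\eps\log Z_\delta .
\end{equation}
With a polynomial $Q=\sum Q_{\alpha\beta}y^\alpha\eta^\beta$ associate the operator $Q^\eps=\sum Q_{\alpha\beta}y^\alpha(\eps\partial_y)^\beta$. For a power series $\Phi(\eta)$ put
\begin{equation}
Q\{\Phi\}=\sum Q_{\alpha\beta}\,\eta^\beta\,(\nabla\Phi+\eps\nabla_\eta)^\alpha1 .
\end{equation}
At $\eps=0$ this is $Q(\nabla\Phi,\eta)$. Differentiation of $Z_\delta=e^{K_\delta/\eps}$ gives
\begin{equation}
\langle Q^\eps e^{\eta\cdot y/\eps}\rangle_\delta=Z_\delta\,Q\{K_\delta\}.
\label{gen}
\end{equation}

\begin{lemma}\label{lem:cum}
As $\delta\to0$, every coefficient of $K_\delta$ tends to the corresponding coefficient of $K$.
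\end{lemma}

\begin{proof}
First a formal expansion is constructed. Put $H_\delta=b_\delta\cdot\eta+\frac12a_\delta[\eta]$, so that $H_\delta^\eps=\eps L_\delta$. There is a series $\hat K=K+\delta\hat K_1+\delta^2\hat K_2+\dots$ in $\R[[\eta,\delta]]$ with $\hat K_g(0)=0$ and $H_\delta\{\hat K\}=0$. Indeed, $\eps$ is a positive power of $\delta$, so the equation at order $\delta^g$ has the form
\begin{equation}
(\nabla_yH)(\nabla K,\eta)\cdot\nabla\hat K_g=\text{terms determined by }K,\hat K_1,\dots,\hat K_{g-1}.
\end{equation}
The right side vanishes at $\eta=0$, because every term of $H_\delta$ contains a factor $\eta_j$. The operator on the left is $\eta\cdot J\nabla$ plus terms that raise the degree. The equation can thus be solved degree by degree.

Define formal averages $\langle f\rangle_{\rm f}\in\R[[\delta]]$ of polynomials by
\begin{equation}
\langle e^{\xi\cdot y}\rangle_{\rm f}=\exp\big(\hat K(\eps\xi,\delta)/\eps\big).
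\end{equation}
The computation leading to Eq.~(\ref{gen}) shows that $\langle L_\delta f\rangle_{\rm f}=0$ for all polynomials $f$. In $\hat K(\eps\xi,\delta)/\eps-y_0\cdot\xi$, the terms of degree $j$ in $\xi$ have order at least $\max(1,j-1)\ge j/2$ in $\delta$. So $\langle u^\alpha\rangle_{\rm f}$ has order at least $|\alpha|/2$.

Next the true averages are compared with the formal ones. Give the monomial $\delta^gu^\alpha$ the weight $3g+|\alpha|$. Then $L_\delta$ is the sum of $Ju\cdot\nabla$ and of terms that raise the weight by at least one. The operator $Ju\cdot\nabla$ is invertible on homogeneous polynomials of positive degree. Eliminating the terms that depend on $u$ in order of increasing weight, one can write any polynomial $f$, for any $n$, as
\begin{equation}
f=e_n(\delta)+L_\delta g_n+r_n .
\end{equation}
Here $e_n$ is a polynomial in $\delta$, $g_n$ and $r_n$ are polynomials in $u$ and $\delta$, and all monomials of $r_n$ have weight at least $n$. Equations~(\ref{conc}) and (\ref{almost}) give $\langle f\rangle_\delta=e_n(\delta)+O(\delta^{n/8})$. Also, $\langle f\rangle_{\rm f}-e_n$ has order at least $n/3$. As $n$ is arbitrary, $\langle f\rangle_{\rm f}$ is the complete asymptotic expansion of $\langle f\rangle_\delta$.

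Each coefficient of $K_\delta$ is a power of $\eps$ times a polynomial in finitely many such averages. Its asymptotic expansion is therefore the corresponding coefficient of $\hat K$, and the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weak}}

Suppose that $\I(\mu_\delta)\cap\D_d$ has dimension at least $r$ along a sequence $\delta\to0$. The map $Q\mapsto Q^\eps$ is a linear bijection from the polynomials of degree at most $d$ onto $\D_d$. So there are $r$ polynomials $Q_{1,\delta},\dots,Q_{r,\delta}$, with orthonormal coefficient vectors, whose operators belong to $\I(\mu_\delta)$. Along a subsequence they converge to orthonormal polynomials $Q_1,\dots,Q_r$.

Each coefficient of $1/Z_\delta$ is bounded by a power of $1/\delta$. By Eqs.~(\ref{almost}) and (\ref{gen}), each coefficient of $Q_{i,\delta}\{K_\delta\}$ is therefore $O(\delta^\infty)$. Lemma~\ref{lem:cum} gives $Q_i(\nabla K(\eta),\eta)=0$ in the limit. By hypothesis every $Q_i$ is then divisible by $H$. Since $H$ has degree $m$, it follows that $r\le\dim\D_{d-m}$. \qed

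\section{Analytic dependence on the affine part of the drift}
\label{app:analytic}

This appendix proves Proposition~\ref{prop:analytic} by combining Girsanov's formula with analytic perturbation theory \cite{kato}. Openness and convexity are immediate from Eq.~(\ref{diss}).

Fix an admissible $(c,A)$. For a complex increment $z=(c_z,A_z)$ put
\begin{equation}
h_z(x)=a(x)^{-1/2}(c_z+A_zx),\qquad
\mathcal E_z(t)=\exp\Big(\int_0^th_z(X)\cdot dW-\frac12\int_0^th_z(X)\cdot h_z(X)\,ds\Big).
\end{equation}
The products are bilinear, so $\mathcal E_z(t)$ is an entire function of $z$, and
\begin{equation}
|\mathcal E_z(t)|=\mathcal E_{{\rm Re}\,z}(t)\exp\Big(\frac12\int_0^t|h_{{\rm Im}\,z}(X)|^2ds\Big).
\end{equation}
For real $z$ let $L_z$ be the generator with parameters $(c,A)+z$.

If $q\ge2$, then $|h_z|\le C|z|$ by Eq.~(\ref{ell}), and one takes $w=1+|x|^2$. If $q=0$, then $|h_z|\le C|z|(1+|x|)$, and one takes $w=e^{\nu|x|^2}$, with $\nu>0$ so small that $Lw\le(C-\gamma|x|^2)w$. In both cases $Lw\le C-\gamma w$, and for $z$ in a small closed polydisc
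\begin{equation}
L_{{\rm Re}\,z}\,w+\tfrac12|h_{{\rm Im}\,z}|^2w\le Cw .
\end{equation}
By It\^o's formula, $e^{-Ct}|\mathcal E_z(t)|\,w(X(t))$ is a non-negative local supermartingale. For the process started at $x$ it follows that
\begin{equation}
\E_x\big[|\mathcal E_z(1)|\,w(X(1))\big]\le e^Cw(x).
\label{gbound}
\end{equation}

Define $T_zf(x)=\E_x[\mathcal E_z(1)f(X(1))]$ on the Banach space of complex measurable functions with norm $\sup|f/w|$. Apply Cauchy's formula to the Taylor coefficients of $\mathcal E_z(1)$ and use Eq.~(\ref{gbound}). This shows that $T_z$ is a power series in $z$ that converges in operator norm inside the polydisc. For small real $z$ the perturbed equation does not explode. By Girsanov's theorem, $T_z$ is then its transition operator over unit time.

By Eq.~(\ref{harris}), $1$ is a simple isolated eigenvalue of $T_0$. The Riesz projection $\mathcal P_z$ of $T_z$ for a small circle around $1$ is therefore analytic in $z$ and has rank one near $z=0$. For small real $z$, the stationary distribution $\mu_z$ integrates $w$, so it is a bounded functional. From $T_z1=1$ and $\mu_zT_z=\mu_z$ one obtains $\mathcal P_z1=1$ and $\mu_z\mathcal P_z=\mu_z$. Hence $\mathcal P_zf$ is the constant function with value $\int f\,d\mu_z$, and this value is analytic in $z$. \qed

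\end{document}
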